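# A SHORT PROOF OF THE ELASTIC MODE THEOREM FOR PROGRAMS WITH A LAGRANGE MULTIPLIER AND QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a nonlinear program with twice continuously differentiable data, and a solution at which a Lagrange multiplier exists and quadratic growth holds. Anitescu showed that, for every large penalty parameter, this solution gives a local minimum with quadratic growth and an isolated stationary point of the elastic relaxation. A safeguarded solver that stays near this point therefore converges to it. We give a self-contained proof whose analytic content is three Taylor expansions. It uses no second-order optimality conditions, critical cones, or nonsmooth analysis. We also shorten the proof of the companion theorem on C-stationary limit points, for problems with the mixed P property and regular parameter constraints.

## 1. Introduction

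A mathematical program with complementarity constraints (MPCC) violates the Mangasarian–Fromovitz constraint qualification (MFCQ) at every feasible point. The subproblems of a sequential quadratic programming (SQP) method may then be inconsistent. The elastic mode removes this obstacle by adding slack variables and charging for them in the objective. The main theorem of Anitescu [2, Theorem 3.1] says that, given a multiplier and quadratic growth, a finite charge suffices and leaves the solution an isolated stationary point.

The proof in [2] rests on three substantial results:

- the exact penalty theorem [5, Theorem 3.113];
- the equivalence, under MFCQ, of two forms of quadratic growth [5];
- the theorem of [1] that MFCQ and quadratic growth isolate a stationary point.

Later work obtains isolation from a stronger property, strong metric subregularity of the subdifferential. Drusvyatskiy and Ioffe [7] derive it from quadratic growth for subdifferentially continuous semi-algebraic functions, by estimating the objective along a curve of nearly critical points. Chieu, Hien, Nghia, and Tuan [6, Theorem 3.8] treat a class that contains the penalty functions of [2]. Their proof uses prox-regularity, twice epi-differentiability, and a formula for the graphical derivative of the subdifferential.

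We use none of these results. Our main observation concerns two nearby Karush–Kuhn–Tucker (KKT) pairs. If the Lagrangian is expanded from each pair toward the other, the two Hessian terms have opposite signs and cancel. Thus the objective cannot grow quadratically along a convergent sequence of KKT pairs. The sign of the Hessian is never needed, so growth need not be translated into a second-order condition.

Passing to a limit of multipliers and using the persistence of their positive components is familiar from Robinson's work [12], which assumes second-order sufficiency for every multiplier. Bounding a penalty function below by the Lagrangian is classical [8]. We know of no earlier statement of the cancellation in Lemma 2.1, although so elementary a fact may have been noticed. The elastic mode theorems themselves are Anitescu's.

The rest of this section fixes the definitions. Section 2 proves the cancellation lemma, and Section 3 proves the main theorem. Section 4, which is independent of these two, treats the global convergence results of [2].

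**1.1. Optimality Conditions and Notation.** We write $\|\cdot\|$ for the Euclidean norm and $e$ for a vector of ones. The columns of $\nabla g$ are the gradients of the components of $g$. Consider

$$\min_x f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0, \tag{1.1}$$

where $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^r$. A feasible point $x$ is *stationary* if, for some $(\lambda_0,\lambda,\pi)\ne0$,

$$\lambda_0\nabla f(x)+\nabla g(x)\lambda+\nabla h(x)\pi=0,\qquad \lambda_0\ge0,\quad\lambda\ge0,\quad\lambda^Tg(x)=0. \tag{1.2}$$

If $\lambda_0=1$, then $x$ is a *KKT point*, $(\lambda,\pi)$ is a *Lagrange multiplier*, and together they form a *KKT pair*.

MFCQ holds at a possibly infeasible point $x$ if $\nabla h(x)$ has full column rank and some $p$ satisfies $\nabla h(x)^Tp=0$ and $\nabla g_i(x)^Tp<0$ whenever $g_i(x)\ge0$.

Put $G=(g,h,-h)$ and $P(x)=\max\{0,\max_iG_i(x)\}$. The *quadratic growth condition* holds at a feasible point $x^*$ if, for some $\sigma>0$ and all $x$ near $x^*$,

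$$\max\{f(x)-f(x^*),\,P(x)\}\ge\sigma\|x-x^*\|^2. \tag{1.3}$$

**1.2. Algorithms with Global Convergence Safeguards.** As in [2, Section 1.4], an algorithm is *safeguarded* if each accumulation point of its iterates is either a KKT point or a point where MFCQ fails. A finite run is regarded as repeating its last iterate.

## 2. Objective Values at Nearby KKT Points

Consider a program $\min\{\varphi(u):\Gamma(u)\le0\}$ with finitely many constraints and Lagrangian $L(u,\lambda)=\varphi(u)+\lambda^T\Gamma(u)$.

**LEMMA 2.1.** *Let $\varphi$ and $\Gamma$ be twice continuously differentiable. If KKT pairs $(u_k,\lambda_k)$ converge to $(u^*,\lambda^*)$, then*

$$\varphi(u_k)-\varphi(u^*)\le o(\|u_k-u^*\|^2).$$

**Proof.** By continuity, $(u^*,\lambda^*)$ is a KKT pair. For large $k$, every positive component of $\lambda^*$ is also positive in $\lambda_k$, so $\Gamma(u_k)^T\lambda^*=0$. Feasibility of $u^*$ gives $\Gamma(u^*)^T\lambda_k\le0$.

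Let $d_k=u_k-u^*$ and $H=\nabla^2_{uu}L(u^*,\lambda^*)$. Expand $L(\cdot,\lambda^*)$ about its critical point $u^*$, and $L(\cdot,\lambda_k)$ about its critical point $u_k$. Since $\nabla^2_{uu}L$ is jointly continuous,

$$\begin{aligned}
\varphi(u_k)-\varphi(u^*)&=L(u_k,\lambda^*)-L(u^*,\lambda^*)=\tfrac12d_k^THd_k+o(\|d_k\|^2),\\
\varphi(u_k)-\varphi(u^*)&\le L(u_k,\lambda_k)-L(u^*,\lambda_k)=-\tfrac12d_k^THd_k+o(\|d_k\|^2).
\end{aligned}$$

Add the two lines. ⋄

## 3. The Elastic Mode

We treat both relaxations of [2] at once. For $c>0$ and $u=(x,s)\in\mathbb R^n\times\mathbb R^q$, consider

$$\min_u\ \varphi(u)=f(x)+c\,e^Ts\quad\text{subject to}\quad\Gamma(u)=\begin{pmatrix}G(x)-Es\\-s\end{pmatrix}\le0. \tag{3.1}$$

The $L_\infty$ relaxation [2, (3.2)] has $q=1$ and $E=e$. The $L_1$ relaxation [2, (3.3)] has $q=m+2r$ and $E=I$. The constraint violation of (3.1) is $V(u)=\max\{0,\max_i\Gamma_i(u)\}$.

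Once the elastic mode is entered, the *adaptive strategy* [2, Table 3.1] solves (3.1) by SQP. It stops if the computed solution has $s=0$. Otherwise it increases $c$ by a fixed amount and repeats.

**THEOREM 3.1** ([2, Theorem 3.1]). *Let $x^*$ be a solution of (1.1), and suppose that*

- *$f$, $g$, and $h$ are twice continuously differentiable;*
- *a Lagrange multiplier exists at $x^*$;*
- *the quadratic growth condition (1.3) holds at $x^*$.*

*Then there is a finite $c_0$ such that the following hold for each $c\ge c_0$ and for both forms of (3.1).*

1. *The point $u^*=(x^*,0)$ is a local minimum of (3.1) at which MFCQ and the quadratic growth condition hold.*
2. *The point $u^*$ is an isolated stationary point of (3.1). Every safeguarded algorithm whose iterates stay in a sufficiently small neighborhood of $u^*$ converges to $u^*$.*
3. *Suppose that the SQP solver is as in part 2 when started sufficiently close to $u^*$. Then the adaptive strategy, started there with parameter $c$, recovers $x^*$ without increasing $c$.*

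**Proof.** We may assume that $x^*=0$, $f(x^*)=0$, and $\sigma\le1$.

*Part 1.* Let $p=(0,e)$. Since $Ee=e$, for all $u$ and $\tau$ we have

$$\Gamma(u+\tau p)=\Gamma(u)-\tau e,\qquad\varphi(u+\tau p)=\varphi(u)+\tau cq. \tag{3.2}$$

In particular $\nabla\Gamma(u)^Tp=-e$, so MFCQ holds everywhere.

Take a multiplier of (1.1) and split its equality components into positive and negative parts. This gives $\mu\ge0$ such that $f+\mu^TG$ and its gradient vanish at $0$. By Taylor's theorem there are $K\ge0$ and $\varepsilon\in(0,1]$ such that, for $\|x\|\le\varepsilon$, both (1.3) and

$$f(x)+\mu^TG(x)\ge-K\|x\|^2 \tag{3.3}$$

hold. Set

$$c_0=\|\mu\|_1+K/\sigma+2.$$

We claim that, for $c\ge c_0$,

$$\varphi(u)\ge\sigma\|x\|^2+\|s\|_1\qquad\text{if $u$ is feasible and }\|x\|\le\varepsilon. \tag{3.4}$$

Indeed, feasibility gives $t:=e^Ts=\|s\|_1\ge P(x)$. If $f(x)\ge\sigma\|x\|^2$, then (3.4) follows from $c\ge1$. Otherwise (1.3) gives $t\ge\sigma\|x\|^2$, and (3.3) yields $f(x)\ge-(\|\mu\|_1+K/\sigma)t$. Hence $\varphi(u)\ge2t\ge\sigma\|x\|^2+t$. This proves (3.4), so $u^*$ is a local minimum.

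Now take any $u$ with $\|u\|\le\varepsilon$. By (3.2), the point $u+V(u)p$ is feasible, and it has the same $x$. Apply (3.4) to it and use $\|s+V(u)e\|_1\ge\|s\|_1-qV(u)$ to obtain

$$\varphi(u)+(c+1)q\,V(u)\ge\sigma\|x\|^2+\|s\|_1\ge\sigma\|u\|^2. \tag{3.5}$$

The left side is at most $(1+(c+1)q)\max\{\varphi(u),V(u)\}$. Thus (3.1) satisfies the quadratic growth condition.

*Part 2.* The point $u^*$ is a KKT point, with multiplier $(\mu,\,ce-E^T\mu)\ge0$. At any stationary point, multiplying $\lambda_0\nabla\varphi+\nabla\Gamma\lambda=0$ by $p^T$ gives $\|\lambda\|_1=\lambda_0cq$. Hence $\lambda_0>0$, and every stationary point has a Lagrange multiplier with $\|\lambda\|_1=cq$.

Suppose that stationary points $u_k\ne u^*$ converge to $u^*$. Their multipliers converge along a subsequence, on which Lemma 2.1 gives $\varphi(u_k)\le o(\|u_k\|^2)$. Since $V(u_k)=0$, this contradicts (3.5).

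Some closed ball about $u^*$ therefore contains no other stationary point. Let the iterates of a safeguarded algorithm stay in this ball. Since MFCQ holds everywhere, each accumulation point is a KKT point and so equals $u^*$. By compactness, the iterates converge to $u^*$.

*Part 3.* By part 2, the first solve yields $u^*=(x^*,0)$, which passes the stopping test. ⋄

**Discussion.**

- The threshold $c_0$ is explicit and is the same for both relaxations.
- The condition on the solver in part 3 is implicit in [2], where the solver is unspecified and part 3 is deduced from the preceding parts. Some such condition is necessary, because a safeguard alone does not forbid a jump to another KKT point. Section 3.1 shows that standard line search methods do stay near $u^*$.
- If $x_0$ is close to $x^*$, then $(x_0,P(x_0)e)$ is a feasible starting point close to $u^*$.

An MPCC is the case of (1.1) in which the inequalities include triples $F_{j,1}\le0$, $F_{j,2}\le0$, $F_{j,1}F_{j,2}\le0$. We assumed no constraint qualification for (1.1), so the theorem applies to it directly.

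**COROLLARY 3.2.** *The conclusions of Theorem 3.1 hold for an MPCC with twice continuously differentiable data, at any solution that has a Lagrange multiplier and satisfies (1.3).*

**3.1. Solvers That Stay near the Solution.** The following supplement is not needed for Theorem 3.1. It adapts the usual capture argument for descent methods [4]. Fix $c\ge c_0$, $\rho\ge(c+1)q$, and $0<\beta_1\le\beta_2$. Let $u_{k+1}=u_k+t_kd_k$, where $d_k$ solves

$$\min_d\ \nabla\varphi(u_k)^Td+d^TW_kd\quad\text{subject to}\quad\Gamma(u_k)+\nabla\Gamma(u_k)^Td\le0. \tag{3.6}$$

Here $\beta_1I\preceq W_k\preceq\beta_2I$, and $t_k\in[0,1]$ is chosen so that $\Psi=\varphi+\rho V$ does not increase.

**PROPOSITION 3.3.** *Under the assumptions of Theorem 3.1, these iterates stay in any prescribed neighborhood of $u^*$ if $u_0$ is sufficiently close to $u^*$. Hence part 3 applies to every safeguarded method of this form.*

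**Proof.** Keep the normalization above, and let $\lambda^*$ be a multiplier at $u^*$. The step $V(u_k)p$ is feasible for (3.6), so the optimal value is at most $cqV(u_k)+\beta_2qV(u_k)^2$. The constraints of (3.6) also give

$$\nabla\varphi(u_k)^Td_k\ge\nabla_uL(u_k,\lambda^*)^Td_k+\Gamma(u_k)^T\lambda^*.$$

Thus $\beta_1\|d_k\|^2\le o(1)(1+\|d_k\|)$ as $u_k\to u^*$, and so $d_k\to0$, uniformly in $W_k$.

For every small $\delta>0$, it follows that $\|u_k\|\le\delta$ implies $\|u_{k+1}\|\le\varepsilon$. Start with $\|u_0\|\le\delta$ and $\Psi(u_0)\le\sigma\delta^2$. By induction and (3.5), $\sigma\|u_{k+1}\|^2\le\Psi(u_{k+1})\le\sigma\delta^2$ for all $k$. ⋄

## 4. Global Convergence under the Mixed P Property

We now prove [2, Theorems 4.3, 4.4, and 4.6]. The combined multipliers and the normalization argument below come from [2]; see [9, 13] for related analyses and [3] for inexact solves. The simplification is to bound the multipliers first. Feasibility and complementarity then follow from the identities (4.2), which replace a second normalization and two case analyses in [2].

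Let $v=(x,y,w,z)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m\times\mathbb R^l$, and let $F$ take values in $\mathbb R^{m+l}$. The problem MPEC($c$) is

$$\begin{aligned}
\min_{v,\zeta}\quad&f(v)+c\zeta\\
\text{subject to}\quad&g(x)\le0,\quad h(x)=0,\quad F(v)=0,\\
&y\le0,\quad w\le0,\quad y^Tw\le\zeta,\quad\zeta\ge0.
\end{aligned}$$

Fixing $\zeta=0$ gives the original problem, MPEC. As in [2], we assume the following at every point.

- **(A1)** The data are twice continuously differentiable.
- **(A2)** The system $g(x)\le0$, $h(x)=0$ satisfies MFCQ.
- **(A3)** The partition $[A\ B\ C]=[\nabla_yF^T\ \nabla_wF^T\ \nabla_zF^T]$ has the *mixed P property*: every nonzero solution of $A\bar y+B\bar w+C\bar z=0$ has $\bar y_j\bar w_j>0$ for some $j$.

**4.1. Admissible Multipliers.** For $\omega=(\mu,\pi,\theta,a,b)$, put

$$J(v)\omega=\nabla_vg\,\mu+\nabla_vh\,\pi+\nabla_vF\,\theta+(0,a,b,0).$$

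Call $\omega$ *admissible at $v$* if $\mu\ge0$, $\mu_i=0$ whenever $g_i(x)<0$, and $a_jb_j\ge0$ for all $j$. Admissibility is preserved by positive scaling of $\omega$ and by limits in $(v,\omega)$.

A feasible point $v$ of MPEC is *C-stationary* if some admissible $\omega$ satisfies

$$\nabla f(v)+J(v)\omega=0,\qquad a_jy_j=b_jw_j=0\quad\text{for all }j. \tag{4.1}$$

This agrees with [2, Section 2.2.1]: when $w_j<0=y_j$, any real $a_j$ can be written as $\eta+\eta'w_j$ with $\eta,\eta'\ge0$, and symmetrically for $b_j$.

The next proof uses a standard nonsingularity argument from P matrix theory; compare [10].

**LEMMA 4.1.** *Assume (A1)–(A3). If $\omega$ is admissible at $v$ and $J(v)\omega=0$, then $\omega=0$.*

**Proof.** We have $A^T\theta=-a$, $B^T\theta=-b$, and $C^T\theta=0$. Since $a_jb_j\ge0$, there is a diagonal matrix $T$ with entries in $[0,1]$ such that $Ta=(I-T)b$. The square matrix

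$$M=[\,AT-B(I-T)\quad C\,]$$

then satisfies $M^T\theta=0$.

Suppose that $M(\xi,\bar z)=0$. Then $\bar y=T\xi$ and $\bar w=-(I-T)\xi$ satisfy $A\bar y+B\bar w+C\bar z=0$ and $\bar y_j\bar w_j\le0$ for all $j$. By (A3), $\bar y$, $\bar w$, and $\bar z$ vanish, and so does $\xi=\bar y-\bar w$. Thus $M$ is nonsingular, which gives $\theta=0$ and $a=b=0$.

We are left with $\nabla g\,\mu+\nabla h\,\pi=0$. Multiplying by the direction in (A2) gives $\mu=0$, and the rank condition then gives $\pi=0$. ⋄

**4.2. Convergence of the Modified Elastic Mode.** The modified strategy [2, Table 4.1] solves MPEC($c$) and stops if $\zeta=0$. Otherwise it increases $c$ by a fixed amount and repeats.

**THEOREM 4.2.** *Assume (A1)–(A3).*

1. *MPEC($c$) satisfies MFCQ at every point.*
2. *Let $(v_k,\zeta_k)$ be stationary for MPEC($c_k$), with $c_k\to\infty$. If $v_k\to v^*$ along a subsequence, then $\zeta_k=O(1/c_k)$ along it, and $v^*$ is a feasible C-stationary point of MPEC.*
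3. *Suppose that each solve in the modified strategy returns an accumulation point of a safeguarded algorithm. Then either the strategy stops at a KKT point of MPEC, or every accumulation point of its outputs $v_k$ is C-stationary.*

**Proof.** Attach multipliers $\mu,\pi,\theta,\eta^y,\eta^w,\alpha,\beta$ to the constraints of MPEC($c$), in the order listed. Set

$$a=\eta^y+\alpha w,\qquad b=\eta^w+\alpha y.$$

The corresponding combination of constraint gradients is $(J(v)\omega,\,-\alpha-\beta)$.

*Part 1.* By Motzkin's theorem of the alternative [11], MFCQ fails only if this combination vanishes for a nonzero multiplier that is nonnegative on the inequalities and zero on those satisfied strictly. In that event $\alpha=\beta=0$, so $a=\eta^y\ge0$ and $b=\eta^w\ge0$. Lemma 4.1 then makes the whole multiplier zero, a contradiction.

*Part 2.* By part 1, a stationary point is a KKT point. Hence $\nabla f(v)+J(v)\omega=0$ and $\alpha+\beta=c$. The relations $\eta^y_jy_j=\eta^w_jw_j=\beta\zeta=\alpha(y^Tw-\zeta)=0$ give

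$$a_jb_j=\eta^y_j\eta^w_j+\alpha^2y_jw_j\ge0,\qquad a_jy_j=\alpha y_jw_j=b_jw_j,\qquad c\zeta=\alpha y^Tw=a^Ty. \tag{4.2}$$

By the first identity, $\omega$ is admissible.

Pass to the subsequence on which $v_k\to v^*$. The multipliers $\omega_k$ are bounded. Otherwise, along a further subsequence with $\|\omega_k\|\to\infty$, the vectors $\omega_k/\|\omega_k\|$ would converge to an admissible unit vector in the kernel of $J(v^*)$, contrary to Lemma 4.1.

The third identity now gives $\zeta_k=O(1/c_k)$, so $v^*$ is feasible for MPEC. Let $\omega^*$ be an accumulation point of $\omega_k$. It is admissible and satisfies $\nabla f(v^*)+J(v^*)\omega^*=0$. The second identity gives $a_j^*y_j^*=b_j^*w_j^*$. One of $y_j^*,w_j^*$ is zero, so both products vanish. This is (4.1).

*Part 3.* By part 1, each solve returns a KKT point. If $\zeta=0$, then dropping $\beta$ leaves a Lagrange multiplier for MPEC. If this never happens, then $c_k\to\infty$ and part 2 applies. ⋄

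## 5. Conclusions

For twice continuously differentiable programs with a multiplier and quadratic growth, the elastic mode theorem follows from three Taylor expansions. The first gives an explicit penalty threshold. The other two cancel and isolate the solution. Raising all slacks together supplies MFCQ, the multiplier bound, and growth at infeasible points. Under (A1)–(A3), C-stationarity of limit points follows from one nonsingular matrix, one normalization, and the identities (4.2).
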